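# Sobolev temporal difference with function approximation: a sharp stability threshold and optimal value gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Sobolev temporal difference (TD) learning fits a critic to a Bellman target and to the action-gradient of that target. Its contraction theory concerns exact updates and requires the discount $\gamma$ to offset the Jacobians of the dynamics. We develop the theory with function approximation, for a fixed policy, bounded rewards, stationary on-policy sampling, and transitions whose Fisher information in the action is at most $I$. With weight $\lambda$ on the squared gradient loss, Sobolev TD converges for all linear features if $\lambda I<2/(1-\sqrt{1-\gamma^2})$, and it can diverge above this threshold. At $\lambda=1/(\gamma^2I)$, its squared action-gradient error is at most
$$\inf_F\big\{\gamma^2I\,\|F-Q\|^2+\|\nabla_a(F-Q)\|^2\big\},$$
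where $F$ ranges over the critic class. Neither constant grows with the horizon, and no learner using independent one-step transitions can improve either. We give a finite-sample version for linear critics and for mixtures of smooth networks. There, a learned model's gradient bias does not compound, provided the value targets are unbiased. When the information bound also covers the reward, the positive results extend to distributional critics, with $\sqrt\gamma$ in place of $\gamma$ and a kernel that is affine in the gradient.

## 1 Introduction

Actor–critic methods for continuous control move the policy along the action-gradient of a learned critic (Silver et al., 2014). *Two lines of work bear on whether this gradient can be trusted.*

- **Training on gradients.** MAGE (D'Oro & Jaśkowski, 2020) differentiates the Bellman target through a world model and adds the result to the critic loss, following Sobolev training (Czarnecki et al., 2017). Debes & Tuytelaars (2026a) turn this into a Bellman operator on the joint law of returns and gradients. They prove contraction when $\gamma$ times a constant built from Jacobian bounds is below one. For the action-gradient operator, they also assume that a critic's value and action-gradient control its state-gradient. They conclude that sensitive dynamics force a short horizon.
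- **TD with function approximation.** On-policy linear TD converges for every discount. Its squared value error is within a factor $1/(1-\gamma^2)$ of the best available (Tsitsiklis & Van Roy, 1997; 1999). A horizon-dependent factor is unavoidable in general (Mou et al., 2023). These results do not control the gradient that the actor uses.

Practical critics are misspecified, share parameters between values and gradients, and run at discounts close to one. We ask whether Sobolev TD converges in this regime, and how accurate its gradient is.

**Paper contributions.** We assume bounded rewards, on-policy sampling, and Fisher information at most $I$ in the action.

1. We find the sharp worst-case stability threshold for linear scalar critics (Theorem 1). It depends only on $\gamma$ and $\lambda I$, and $\lambda I\le2$ suffices at every discount.
2. We bound the gradient error by the best approximation error, with constants that do not grow with the horizon (Theorems 2 and 4). Neither realizability nor Bellman completeness is assumed.
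3. For scalar critics and stationary sampling, we show that both constants are exactly optimal among learners using independent one-step transitions (Theorem 5).
4. We give a plain maximum mean discrepancy (MMD) in which the distributional action-gradient operator contracts at every discount, under stationary sampling and $\lambda I\le1$. Its kernel is affine in the gradient, which is necessary for contraction over all smooth critics (Propositions 2 and 3).

For scalar critics that also fit state-gradients under actuator noise, we replace the Jacobian condition by stabilizability (Theorem 3).

## 2 Background

### 2.1 Notation

States have Euclidean and possibly discrete coordinates. Actions lie in a bounded open subset of $\mathbb R^m$. Write $x=(s,a)$. A transition from $x$ produces a bounded reward $r$ and a state $s'$. We fix $\gamma\in(0,1)$ and a deterministic policy $\pi$, and set
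$$x'=(s',\pi(s')),\qquad PF(x)=\mathbb E[F(x')\mid x].$$

A map is *smooth* if it is $C^1$ in the continuous coordinates of $x$, with derivatives bounded uniformly in $x$ and in any noise. The policy is smooth, and parametric critics are bounded and smooth. The mean reward is differentiable in $a$ with bounded gradient. A *smooth model* expresses $(r,s')$ as a smooth function of $x$ and exogenous noise.

Training pairs are drawn from a law $\mu$, and $\|\cdot\|$ is the $L^2(\mu)$ norm.

### 2.2 Sobolev temporal difference as a projected affine operator

We treat scalar and distributional critics together, as maps $F$ into a separable real Hilbert space $\mathsf H$. The Bellman operator has the form
$$TF=b+KF,\qquad KF(x)=\mathbb E[L_yF(x')\mid x],\qquad \|L_y\|_{\rm op}\le\rho_0. \tag{1}$$

- For a **scalar critic**, $\mathsf H=\mathbb R$, $y=s'$, $b=\mathbb E[r\mid x]$ and $L_y=\rho_0=\gamma$.
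- For a **distributional critic**, $F$ is a mean embedding, $y=(r,s')$ and $\rho_0=\sqrt\gamma$ (Section 3.2).

In both cases $Q=TQ$ denotes the true critic.

For a gradient weight $\lambda>0$, define
$$\langle F,G\rangle_\lambda=\int\big(\langle F,G\rangle+\lambda\langle\nabla_aF,\nabla_aG\rangle\big)\,d\mu .$$
We start from bounded measurable maps that are weakly differentiable in $a$ (that is, after pairing with any element of $\mathsf H$) and have finite norm $\|\cdot\|_\lambda$. We identify maps at distance zero and complete the space.

Let $\Pi$ be the projection onto a nonempty closed convex critic class $\mathcal F$. The *fitted iteration* is $F\leftarrow\Pi TF$. For a linear critic $F_w=\sum_jw_j\phi_j$, the mean dynamics of semi-gradient Sobolev TD are the *TD flow*
$$\dot w_j=-\langle\phi_j,\,F_w-TF_w\rangle_\lambda. \tag{2}$$

### 2.3 Assumptions

**(F) Finite Fisher information.** There is $I>0$ such that every $x$ admits a score $\ell_x(y)\in\mathbb R^m$ with
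$$\nabla_a\mathbb E[u(y)\mid x]=\mathbb E[u(y)\ell_x(y)\mid x],\qquad \mathbb E[\ell_x\ell_x^\top\mid x]\preceq I\cdot\mathrm{Id},$$
for all bounded measurable $u$. The algorithms never evaluate the score.

Let $\varepsilon$ be standard Gaussian. Two cases are typical.

- *Dynamics noise.* If $s'=g(s,a)+\sigma\varepsilon$ with $g$ smooth, then (F) holds for scalar critics with $I=\sup\|\partial_ag\|_{\rm op}^2/\sigma^2$.
- *Actuator noise.* If the environment executes $a+\sigma\varepsilon$ in place of $a$, then (F) holds for both kinds of critic with $\ell_x=\mathbb E[\varepsilon\mid x,y]/\sigma$ and $I=1/\sigma^2$. This is true for any dynamics, including discontinuous or chaotic ones.

**(S) Sampling.** We have $\mu P\le C\mu$, and we write $\rho=\rho_0\sqrt C$.

A stationary law has $C=1$, so $\rho=\gamma$ for scalar critics. The discounted occupancy has $C=1/\gamma$.

## 3 A geometry for the Sobolev Bellman operator

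### 3.1 Noise controls the gradient of a backup

The classical contraction proof for TD uses Jensen's inequality and discards a conditional variance. By the Cramér–Rao inequality, this discarded term bounds the gradient of the backup.

**Proposition 1.** *Under (F) and (S),*
$$\|KF\|^2+\frac1I\|\nabla_aKF\|^2\le\rho^2\|F\|^2. \tag{3}$$
*Consequently $\|KF\|_\lambda\le\beta\|F\|$, where $\beta=\rho\max\{1,\sqrt{\lambda I}\}$.*

The proof is in Appendix A. No derivative of $F$ appears on the right of (3), so we need no assumption relating state-gradients to action-gradients.

### 3.2 Distributional critics

Following Debes & Tuytelaars (2026a), a distributional critic is a generator $Z(x,\xi)$ that outputs pairs $(Z,\nabla_aZ)$. Its Bellman target is the generator $r+\gamma Z(x',\xi)$, differentiated through a smooth model. We compare pairs $(z,g)$ using
$$k_\lambda\big((z,g),(z',g')\big)=zz'-\sqrt{1+h^2(z-z')^2}+\lambda\,g^\top g'\left[1+\frac{h^2}{(1+h^2(z-z')^2)^{3/2}}\right]. \tag{4}$$
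Here $h>0$. The first two terms are the linear and multiquadric kernels, and the bracket is their mixed second derivative.

**Proposition 2.** *There is a feature map $\Phi:\mathbb R\to\mathsf H$, with first coordinate $z$, such that the embeddings $F_Z=\mathbb E\,\Phi(Z)$ have the following properties.*

1. *The distributional Bellman operator acts on them as in (1), with $\rho_0=\sqrt\gamma$.*
2. *For bounded smooth generators $Z_1,Z_2$,*
$$\int\mathrm{MMD}^2_{k_\lambda}\big(\mathrm{Law}(Z_1,\nabla_aZ_1),\mathrm{Law}(Z_2,\nabla_aZ_2)\big)\,d\mu=\|F_{Z_1}-F_{Z_2}\|_\lambda^2 .$$

*In particular, assume a smooth exact model, (F), stationary $\mu$ and $\lambda I\le1$. Then the action-gradient Sobolev Bellman operator contracts this $L^2(\mu)$ MMD by the factor $\sqrt\gamma$, for every $\gamma<1$.*

This MMD identifies the law of $Z$ and the conditional mean $\mathbb E[\nabla_aZ\mid Z]$. These determine the action-gradient of every smooth expected utility. It ignores the remaining fluctuations of the gradient, and the next result shows why.

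**Proposition 3.** *Fix any $\gamma\in(0,1)$ and $\eta>0$. Consider $s'=\eta(a+\varepsilon)$, $r=0$ and $\pi=0$. Let $\Psi(z,g)$ be a continuous Hilbert-valued feature map of polynomial growth. Suppose that bounded smooth generators with equal laws of $(Z,\nabla_aZ)$ at every $x$ always have Bellman targets with equal $\Psi$-embeddings at $a=0$. Then $\Psi$ is affine in $g$.*

Thus, even for arbitrarily small Jacobians, a characteristic kernel of this kind can contract the action-gradient operator only on a restricted class of critics. The lifting assumption of Debes & Tuytelaars (2026a) is a restriction of that type.

## 4 Theoretical results

We state the results here and prove them in Appendices B–D. Define
$$\kappa(t)=\begin{cases}1,&0\le t\le2,\\[2pt] \dfrac{t}{2\sqrt{t-1}},&t>2.\end{cases}$$
For $\rho<1$,
$$\rho\,\kappa(\lambda I)<1\quad\Longleftrightarrow\quad\lambda I<\frac{2}{1-\sqrt{1-\rho^2}}. \tag{5}$$

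**Theorem 1 (Sharp stability threshold).**

**(a)** *Assume (F), (S) and $\rho\kappa(\lambda I)<1$. For every nonempty closed convex $\mathcal F$, the map $\Pi T$ has a unique fixed point $F_\infty$. The damped iteration $F\leftarrow\Pi((1-\alpha)F+\alpha TF)$ converges to it geometrically for all small $\alpha>0$. If $\mathcal F$ is a linear subspace, then*
$$\|(\Pi T)^nF-F_\infty\|_\lambda\le2\big(\rho\kappa(\lambda I)\big)^n\|F-F_\infty\|_\lambda\qquad(F\in\mathcal F).$$
*The TD flow converges exponentially for any finite set of features that are linearly independent in $\|\cdot\|_\lambda$.*

**(b)** *Suppose $\gamma\kappa(\lambda I)>1$. Then there are a one-dimensional linear–Gaussian environment with Fisher information $I$, a stationary $\mu$, and one scalar feature for which the fitted iteration and the TD flow diverge from every nonzero weight.*

**(c)** *Consider any environment $s'=g(s,a)+\sigma\varepsilon$, where $g$ is $C^2$ with bounded first and second derivatives. Let $\mu$ be carried by the graph of $\pi$, and set*
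$$\bar I=\sigma^{-2}\big\|\mathbb E_\mu[\partial_ag\,\partial_ag^\top]\big\|_{\rm op}.$$
*If $\gamma^2\lambda\bar I\ge18$, there is one scalar feature for which both methods diverge from every weight other than the fixed point.*

**Trade-off interpretation.** Under (F), stability can always be restored by lowering the gradient weight, with the discount unchanged. For scalar critics and stationary sampling at $\gamma=0.99$, the threshold is $\lambda I\approx2.33$. With actuator noise of variance $\sigma^2$, any $\lambda\le2\sigma^2$ is stable for all dynamics and all discounts.

Part (c) shows that the instability is not confined to a special example. If $\partial_ag$ is a nonzero constant, then $\bar I=I$. The critical value of $\gamma^2\lambda I$ then lies between $2$ and $18$ in *every* such environment with stationary sampling, however contractive its dynamics.

**Theorem 2 (Gradient accuracy without a horizon factor).** *Assume (F), (S), $\rho<1$ and $\lambda\le1/(\rho^2I)$. Then (5) holds, and for every nonempty closed convex $\mathcal F$,*
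$$(1-\beta^2)\|F_\infty-Q\|^2+\lambda\|\nabla_a(F_\infty-Q)\|^2\le\inf_{F\in\mathcal F}\|F-Q\|_\lambda^2 .$$
*In particular, at $\lambda=1/(\rho^2I)$,*
$$\boxed{\;\|\nabla_a(F_\infty-Q)\|^2\le\inf_{F\in\mathcal F}\Big\{\rho^2I\,\|F-Q\|^2+\|\nabla_a(F-Q)\|^2\Big\}.\;} \tag{6}$$

The right side of (6) is the Sobolev loss, divided by $\lambda$, of supervised regression on exact values and gradients. Bootstrapping does not amplify it, even as $\gamma\to1$.

Ordinary TD has no such guarantee. Take one state, $\pi=0$, constant reward $\eta>0$ and the feature $\eta+a$. The TD solution has gradient error $1/(1-\gamma)$. The zero critic has Sobolev error $\eta/(1-\gamma)$, which is arbitrarily smaller.

**Complete Sobolev TD.** The complete operator fits the whole gradient $\nabla_xF$. If (F) holds in $x$, Theorems 1(a) and 2 apply with the same proofs. In mechanical systems, however, noise reaches positions only through velocities, so the one-step information in $x$ is infinite. A matrix-valued weight handles this case.

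Consider a smooth exact model with actuator noise $\sigma\varepsilon$, and let $\mathbf J_{t+1}=\partial x_{t+1}/\partial x_t$. Steer a perturbation by
$$v_{t+1}=\mathbf J_{t+1}\big(v_t-(0,u_t)\big),$$
where $u_t\in\mathbb R^m$ depends on the history up to time $t$. Call the linearization *stabilizable* if
$$\Gamma:=\sup_{x_0,\,|v_0|=1}\ \inf_{(u_t)}\ \mathbb E\sum_{t\ge0}\gamma^{2t}\big(|v_t|^2+\sigma^{-2}|u_t|^2\big)<\infty .$$

**Theorem 3 (Complete operator).** *Assume this setting, scalar critics, stationary $\mu$ and $\Gamma<\infty$. There is a matrix field $M$, with $\mathrm{Id}\preceq M(x)\preceq\Gamma\,\mathrm{Id}$, such that $T$ contracts the norm*
$$\|F\|_M^2=\int\big(F^2+|\nabla_xF|_{M^{-1}}^2\big)\,d\mu$$
*by the factor $\max\{\gamma,\sqrt{1-1/\Gamma}\}$. For every nonempty convex class closed in this norm, the projected fixed point satisfies*
$$\int|\nabla_x(F_\infty-Q)|^2_{M^{-1}}\,d\mu\le\Gamma\inf_{F\in\mathcal F}\|F-Q\|_M^2 .$$

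Here $|v|_M^2=v^\top Mv$. Taking $u_t=0$ shows that $\gamma\sup\|\mathbf J\|_{\rm op}<1$ is sufficient, but much less is needed. Consider
$$q'=q+\tau p,\qquad p'=p+\tau\big(f(q,p)+a+\sigma\varepsilon\big),$$
with any smooth force $f$ and time step $\tau>0$. The first control can set $\delta p_1=-\delta q_1/\tau$, and the second can set $\delta p_2=0$. Then $v_2=0$. So $\Gamma$ is bounded uniformly in $\gamma$, even if the closed loop is chaotic.

## 5 Approach

We now turn the action-gradient iteration into a sample-based algorithm.

**Critic class.** Let $F_w=\sum_{j=1}^Nw_j\phi_j$, with $w$ in a compact convex set $W$. This covers linear critics. It also covers mixtures, where $W$ is the simplex and each $\phi_j$ is an arbitrary bounded smooth network or the embedding of a generator. A mixture of generators is itself a generator.

**Targets.** At round $t$, write $F_t=F_{w_t}$ and draw a fresh $x_t\sim\mu$. Form a value target $Y_t$ and a gradient target $Y'_t$. We require, conditionally on the past and on $x_t$,
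$$\mathbb EY_t=TF_t(x_t),\qquad \mathbb EY'_t=\nabla_aTF_t(x_t)+B_t(x_t),\qquad\|B_t\|\le\Delta. \tag{7}$$
With a smooth exact model, one sampled backup and its pathwise derivative satisfy (7) with $\Delta=0$. With a learned model, we take $Y_t$ from a real transition and $Y'_t$ from the model. Then $\Delta$ is the model's largest one-step gradient bias over the critic class. The real dynamics need not be differentiable, and the learned model need not satisfy (F).

**Update.** The semi-gradient of half the squared Sobolev loss is
$$d_{t,j}=\langle F_t(x_t)-Y_t,\phi_j(x_t)\rangle+\lambda\langle\nabla_aF_t(x_t)-Y'_t,\nabla_a\phi_j(x_t)\rangle .$$
We use either of two standard updates. Each guarantees
$$\sum_{t=1}^nd_t^\top(w_t-w)\le R_n\qquad\text{for all }w\in W. \tag{8}$$

- *Projected TD.* Set $w_{t+1}=\mathrm{Proj}_W(w_t-\alpha d_t)$. If $|d_t|_2\le G$ and $\operatorname{diam}W\le D$, then $\alpha=D/(G\sqrt n)$ gives $R_n=DG\sqrt n$ (Zinkevich, 2003).
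- *Exponential weights.* On the simplex, start uniformly and set $w_{t+1,j}\propto w_{t,j}e^{-\alpha d_{t,j}}$. If $|d_t|_\infty\le G$, then $\alpha=G^{-1}\sqrt{2\log N/n}$ gives $R_n=G\sqrt{2n\log N}$ (Cesa-Bianchi & Lugosi, 2006).

The bound $G$ involves the sizes of the critics, rewards and one-step derivatives. It involves no product of Jacobians over time. The algorithm outputs $\bar F=\frac1n\sum_{t=1}^nF_t$.

## 6 Results

### 6.1 Finite samples and learned models

**Theorem 4 (Oracle inequality).** *Assume (F), (S), $\rho\le1$, $\lambda\le1/(\rho^2I)$, (7) and (8). Let*
$$\mathcal E^2=\min_{w\in W}\big\{\lambda^{-1}\|F_w-Q\|^2+\|\nabla_a(F_w-Q)\|^2\big\}.$$
*Then, for scalar and distributional critics,*
$$\Big(\mathbb E\|\nabla_a(\bar F-Q)\|^2\Big)^{1/2}\le\Big(\mathcal E^2+\frac{2R_n}{\lambda n}\Big)^{1/2}+2\Delta. \tag{9}$$

The approximation error, regret and model bias may themselves depend on the scale of the returns. None of them is multiplied by a further horizon factor.

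**Policy gradients.** Let $\mu$ be the discounted occupancy. Then $\rho=\sqrt\gamma$ for scalar critics and $\rho=1$ for distributional ones, so Theorem 4 applies. Suppose that the deterministic policy gradient formula
$$(1-\gamma)\nabla_\theta J=\mathbb E_\mu[\nabla_\theta\pi\,\nabla_aQ]$$
holds, and that $\|\nabla_\theta\pi\|_{\rm op}\le L_\pi$. Substitute $\bar F$ for $Q$, using its first coordinate in the distributional case. By Cauchy–Schwarz, the root-mean-square error in $(1-\gamma)\nabla_\theta J$ is at most $L_\pi$ times the right side of (9).

### 6.2 Optimality

Consider scalar problems with a smooth exact model, assumption (F), stationary $\mu$, and the class $\{w\phi:|w|\le1\}$. A problem has *size* $L$ if the reward, the feature, and the first derivatives of the model, policy and feature are bounded by $L$.

A *one-step learner* knows $\gamma,I,L,\pi,\mu$ and $\phi$. It receives $n$ independent transitions from $\mu$, together with all derivatives of each sampled reward and successor. It may output any function $\hat g$.

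**Theorem 5 (Both constants are optimal).** *Fix $\gamma\in(0,1)$, $I>0$ and $c_0,c_1\ge0$. Suppose a one-step learner satisfies*
$$\mathbb E\|\hat g-\nabla_aQ\|^2\le\min_{|w|\le1}\big\{c_0\|w\phi-Q\|^2+c_1\|\nabla_a(w\phi-Q)\|^2\big\}+\delta_n(L)$$
*on all problems of every size $L$, where $\delta_n(L)\to0$ for each $L$. Then $c_0\ge\gamma^2I$ and $c_1\ge1$.*

By Theorem 4, projected Sobolev TD with $\lambda=1/(\gamma^2I)$ attains both bounds at once, with $\delta_n=O(n^{-1/2})$. The proofs are in Appendices C and E.

## 7 Related works

**Gradient-informed training.** The closest work is Debes & Tuytelaars (2026a), whose operator and generator parameterization we use. Their results concern exact updates and the full joint law. The closest stability result with linear features is that of Garibbo et al. (2023) for Taylor TD, which relies on a small time step. Devraj et al. (2021) develop least-squares TD for state-gradients. Fairbank & Alonso (2012) exhibit divergence of value-gradient methods under a greedy policy. Our divergence occurs for a fixed policy and on-policy data.

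**TD with function approximation.** Our projection argument follows Tsitsiklis & Van Roy (1997; 1999). Analyses of TD by online-learning methods appear in Schapire & Warmuth (1996) and Bhandari et al. (2018). Ollivier (2018) and Liu & Olshevsky (2021) show that TD controls a Dirichlet seminorm, and Mou & Zhu (2024) exploit ellipticity for continuous-time evaluation. These works anticipate the idea that some parts of the TD error escape the horizon. Our lower bound adapts the hidden-label method of Mou et al. (2023). See also Amortila et al. (2023) on optimal approximation factors for values.

**Distributional RL.** Bellemare et al. (2019) analyze linear distributional critics without gradients. The $\sqrt\gamma$ scaling of the multiquadric MMD is due to Killingberg & Langseth (2023). Debes & Tuytelaars (2026b) show that standard MMDs can fail to contract under matrix discounts, and that max-slicing can bias sample gradients. Kernel (4) needs no slicing. Rudd-Jones et al. (2026) obtain Lipschitz return laws when $\gamma$ times the Wasserstein–Lipschitz constant of the transitions is below one.

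**Smoothing by noise.** Inequality (3) is a Cramér–Rao, or reverse Poincaré, inequality (Bakry et al., 2014). Theorem 3 splits a perturbation into a part absorbed by the noise and a part propagated by Jacobians. This idea is used by Hairer & Mattingly (2006) for ergodicity and by Ni (2025) for gradient estimation.

## 8 Conclusion, limitations and future work

With finite Fisher information and stationary on-policy data, Sobolev TD can be made stable at every discount by choosing its gradient weight. For scalar critics, the weight $1/(\gamma^2I)$ also gives the best approximation constants attainable from independent one-step transitions.

Our results concern policy evaluation with squared losses and convex critic classes. They do not cover gradient descent on the hidden weights of a network, or arbitrary replay distributions. The admissible weight shrinks with the noise, and (F) generally fails for deterministic dynamics. Theorem 5 does not apply to learners that use multi-step rollouts. We do not know whether the distributional constants are sharp, and we report no experiments.

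---

## Appendix A. The Sobolev geometry

### A.1 Proof of Proposition 1

Fix $x$. Taking $u=1$ in (F) gives $\mathbb E\ell_x=0$. For bounded scalar $u$ and a unit vector $v$,
$$\big(v^\top\nabla_a\mathbb Eu\big)^2=\mathrm{Cov}(u,v^\top\ell_x)^2\le I\,\mathrm{Var}\,u .$$
Hence $|\nabla_a\mathbb Eu|^2\le I\,\mathrm{Var}\,u$.

For bounded $F$, the vector $U=L_yF(x')$ is a bounded function of $y$ alone. Apply the scalar inequality to its coordinates in an orthonormal basis and sum:
$$|KF(x)|^2+I^{-1}|\nabla_aKF(x)|^2\le|\mathbb EU|^2+\mathbb E|U-\mathbb EU|^2=\mathbb E|U|^2\le\rho_0^2\,P|F|^2(x).$$
Integrating and using (S) proves (3). The bound on $\|KF\|_\lambda$ follows, and $K$ extends to the completion.

This argument uses only boundedness and measurability of $F$. It therefore also shows that $Q=b+KQ$ has a square-integrable action-gradient. ∎

### A.2 Proof of Proposition 2

**Step 1: The feature map.** We use the Gaussian-mixture representation of the multiquadric, as in Debes & Tuytelaars (2026a):
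$$\sqrt{1+h^2u^2}-1=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-th^2u^2})\,e^{-t}t^{-3/2}dt=\int_{\mathbb R}(1-\cos\omega u)\,\nu(\omega)\,d\omega .$$
Writing each Gaussian as a Fourier transform and substituting $t=\omega^2\tau$ gives
$$\nu(\omega)=\frac1{4\pi h\omega^2}\int_0^\infty\exp\Big(-\omega^2\tau-\frac1{4h^2\tau}\Big)\tau^{-2}d\tau .$$
So $\omega^2\nu(\omega)$ decreases in $|\omega|$. Also $\int\omega^2\nu=h^2$.

Let $\mathsf H=\mathbb R\oplus L^2(\nu;\mathbb C)$, viewed as a real Hilbert space, and set
$$\Phi(z)=\big(z,\ \omega\mapsto e^{i\omega z}-1\big).$$
This map is $C^1$ with bounded derivative. Up to terms depending on only one argument, $\langle\Phi(z),\Phi(z')\rangle$ equals the first two terms of (4). Such terms do not affect the MMD. Moreover, $\langle\Phi'(z),\Phi'(z')\rangle$ equals the bracket in (4).

**Step 2: The Bellman operator.** Define $L_r(c,\psi)=(\gamma c,\ \omega\mapsto e^{i\omega r}\psi(\gamma\omega))$. Then
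$$\Phi(r+\gamma z)=\Phi(r)+L_r\Phi(z).$$
Since $\nu(u/\gamma)\le\gamma^2\nu(u)$,
$$\int|\psi(\gamma\omega)|^2\nu(\omega)\,d\omega=\frac1\gamma\int|\psi(u)|^2\nu(u/\gamma)\,du\le\gamma\|\psi\|^2 .$$
Thus $\|L_r\|_{\rm op}\le\sqrt\gamma$, and (1) holds with $b=\mathbb E[\Phi(r)\mid x]$. Under (F), $b$ has a bounded action-gradient because rewards are bounded.

**Step 3: The MMD.** By Step 1, the MMD of $k_\lambda$ is that of the feature map
$$(z,g)\mapsto\big(\Phi(z),\ \sqrt\lambda\,\Phi'(z)\otimes g\big).$$
By dominated convergence, its mean under $(Z,\nabla_aZ)$ is $(F_Z,\sqrt\lambda\,\nabla_aF_Z)$. This proves the identity.

The target $r+\gamma Z(x')$ is a bounded smooth generator with embedding $TF_Z$. Proposition 1 gives the contraction. ∎

### A.3 Proof of Proposition 3

Let $Z_0(s)$ be bounded and smooth, $v\in\mathbb R^m$, $\tau>0$, and $U$ uniform on $[0,2\pi]$. Consider
$$Z_1=Z_0(s)+\tau\sin U,\qquad Z_2=Z_0(s)+\tau\sin\Big(U+\frac{v^\top s}{\gamma\eta\tau}\Big).$$
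These have the same law at every $x$, and both have zero action-gradient. Their Bellman targets have the respective laws
$$\big(\gamma Z_0(s')+\gamma\tau\sin U,\ \gamma\eta\nabla Z_0(s')\big),\qquad\big(\gamma Z_0(s')+\gamma\tau\sin U,\ \gamma\eta\nabla Z_0(s')+v\cos U\big).$$

Put $D_v(z,g)=\mathbb E\Psi(z,g+v\cos U)-\Psi(z,g)$. The hypothesis and $\tau\to0$ give
$$\mathbb E\,D_v\big(\gamma Z_0(\eta\varepsilon),\gamma\eta\nabla Z_0(\eta\varepsilon)\big)=0 .$$
Take $Z_0(s)=R\tanh\big((z+g^\top s/\eta)/(\gamma R)\big)$ and let $R\to\infty$. Dominated convergence gives
$$\mathbb E\,D_v(z+g^\top\varepsilon,g)=0\qquad\text{for all }z,g .$$
Gaussian convolution is injective on continuous functions of polynomial growth. Applying this to each coordinate gives $D_v=0$.

Mollify any coordinate of $\Psi(z,\cdot)$ and expand the identity $D_v=0$ to second order in $v$. The Hessian of the mollification vanishes. Every mollification is therefore affine, and so is $\Psi(z,\cdot)$. ∎

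## Appendix B. Proof of Theorem 1

Write $\vartheta=\lambda I$ and $\kappa=\kappa(\vartheta)$.

**Step 1: Numerical radius.** Inequality (3) extends to complex $F$ by adding real and imaginary parts. Suppose $\|F\|_\lambda=1$ and put $p=\lambda\|\nabla_aF\|^2$. By Cauchy–Schwarz and (3),
$$\begin{aligned}|\langle F,KF\rangle_\lambda|&\le\|F\|\,\|KF\|+\lambda\|\nabla_aF\|\,\|\nabla_aKF\|\\&\le\big(\|F\|^2+\lambda^2I\|\nabla_aF\|^2\big)^{1/2}\rho\|F\|\\&=\rho\sqrt{(1+(\vartheta-1)p)(1-p)} .\end{aligned}$$
If $\vartheta\le2$, the maximum over $p\in[0,1]$ is at $p=0$. Otherwise it is at $p=(\vartheta-2)/(2\vartheta-2)$. In both cases,
$$\boxed{\;|\langle F,KF\rangle_\lambda|\le\rho\kappa\,\|F\|_\lambda^2 .\;} \tag{10}$$

**Step 2: Part (a).** By (10),
$$\|F-\alpha(F-KF)\|_\lambda^2\le\big(1-2\alpha(1-\rho\kappa)+\alpha^2(1+\beta)^2\big)\|F\|_\lambda^2 .$$
Since $\Pi$ is nonexpansive, the damped map is a contraction for small $\alpha$. For every $\alpha>0$, including $\alpha=1$, its fixed points are exactly the $F_\infty\in\mathcal F$ satisfying
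$$\langle F_\infty-TF_\infty,\,F_\infty-F\rangle_\lambda\le0\qquad\text{for all }F\in\mathcal F. \tag{11}$$
So $\Pi T$ has a unique fixed point.

For a bounded operator $A$ on a complex Hilbert space, let $\mathrm{nr}(A)=\sup_{\|v\|=1}|\langle v,Av\rangle|$. Then $\|A\|\le2\,\mathrm{nr}(A)$. Berger's power inequality states that $\mathrm{nr}(A^n)\le\mathrm{nr}(A)^n$ (Pearcy, 1966). If $\mathcal F$ is a subspace, (10) gives $\mathrm{nr}(\Pi K|_{\mathcal F})\le\rho\kappa$ after complexification. Hence
$$\|(\Pi K|_{\mathcal F})^n\|\le2(\rho\kappa)^n .$$

Finally, let $w_\infty$ be the weight of $F_\infty$. Along (2),
$$\tfrac12\tfrac{d}{dt}|w-w_\infty|^2\le-(1-\rho\kappa)\|F_w-F_\infty\|_\lambda^2 .$$
Linear independence gives exponential convergence.

**Step 3: One feature.** For a single real feature $\phi$, set
$$q(\phi)=\frac{\langle\phi,K\phi\rangle_\lambda}{\|\phi\|_\lambda^2}.$$
The fitted iteration is an affine map of $w$ with slope $q(\phi)$. The TD flow is affine with slope $(q(\phi)-1)\|\phi\|^2_\lambda$. If $q(\phi)>1$, both diverge from every weight other than the fixed point.

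**Step 4: Part (b).** Since $\gamma\kappa>1$, we have $\vartheta>2$. Set
$$c=(\vartheta-1)^{-1/2},\qquad t=\sqrt{(\vartheta-2)/\vartheta},$$
and take
$$s'=cs+\sqrt{1-c^2}\,\big(\sqrt I\,a+\varepsilon\big),\qquad r=0,\qquad\pi=0 .$$
The Fisher information is $I$, and $\mu=\mathcal N(0,1)\otimes\delta_0$ is stationary. For $\phi=s+ta/\sqrt\lambda$,
$$q(\phi)=\gamma\,\frac{c+t\sqrt{\vartheta(1-c^2)}}{1+t^2}=\frac{\gamma\vartheta}{2\sqrt{\vartheta-1}}=\gamma\kappa>1 .$$
To make the feature bounded, replace $s$ by $R\tanh(s/R)$. By dominated convergence, $q>1$ persists for large $R$. The fixed point is $w=0$ because $r=0$.

**Step 5: Part (c).** Let $\omega$ be a top eigenvector of $\mathbb E_\mu[\partial_ag\,\partial_ag^\top]$ with $|\omega|=1/\sigma$. Put $v(s)=e^{i\omega^\top s}$. Then
$$Pv=e^{-1/2}e^{i\omega^\top g},$$
and $\psi(s):=\nabla_aPv(s,\pi(s))$ satisfies $\|\psi\|^2=\bar I/e$. Define the bounded smooth complex feature
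$$\phi(s,a)=v(s)+\tfrac\gamma2\,(a-\pi(s))^\top\psi(s).$$
It equals $v$ on the graph of $\pi$, so $P\phi=Pv$. Therefore
$$\operatorname{Re}\langle\phi,\phi-K\phi\rangle_\lambda\le1+\gamma e^{-1/2}-\frac{\gamma^2\lambda\bar I}{4e}<0,$$
because $4(e+\sqrt e)<18$. The left side is the sum of the same quadratic form at $\operatorname{Re}\phi$ and at $\operatorname{Im}\phi$. One of these two real features has $q>1$, and Step 3 applies. ∎

## Appendix C. Proofs of Theorems 2 and 4

**Lemma 1.** *Assume (F) and (S). For any critics $F$ and $F^*$,*
$$\boxed{\;(1-\beta^2)\|F-Q\|^2+\lambda\|\nabla_a(F-Q)\|^2\le\|F^*-Q\|_\lambda^2+2\langle F-TF,\,F-F^*\rangle_\lambda .\;}$$

*Proof.* Put $e=F-Q$, $e^*=F^*-Q$ and $\delta=F-TF=e-Ke$. Expanding $\|e-\delta\|_\lambda^2=\|Ke\|_\lambda^2$ gives
$$2\langle\delta,e-e^*\rangle_\lambda=\|e\|_\lambda^2-\|Ke\|_\lambda^2+\|\delta-e^*\|_\lambda^2-\|e^*\|_\lambda^2. \tag{12}$$
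Drop the nonnegative term $\|\delta-e^*\|_\lambda^2$, and use $\|Ke\|_\lambda\le\beta\|e\|$ from Proposition 1. ∎

**Proof of Theorem 2.** We have
$$\lambda I\le\frac1{\rho^2}<\frac{2(1+\sqrt{1-\rho^2})}{\rho^2}=\frac2{1-\sqrt{1-\rho^2}},$$
so (5) holds. Apply Lemma 1 with $F=F_\infty$ and any $F^*\in\mathcal F$. Its last term is nonpositive by (11). Since $\beta\le1$, inequality (6) follows. ∎

**Proof of Theorem 4.** Again $\beta\le1$. Let $w^*$ attain $\mathcal E$. Put $F^*=F_{w^*}$ and $e_t=F_t-Q$.

**Step 1: One round.** By (7) and the independence of $x_t$ from the past,
$$\mathbb E\big[d_t^\top(w_t-w^*)\mid\text{past}\big]=\langle F_t-TF_t,F_t-F^*\rangle_\lambda-\lambda\int\langle B_t,\nabla_a(F_t-F^*)\rangle\,d\mu .$$
The last integral is at most $\Delta(\|\nabla_ae_t\|+\mathcal E)$ in absolute value. Lemma 1 therefore gives
$$\|\nabla_ae_t\|^2\le\mathcal E^2+\frac2\lambda\,\mathbb E\big[d_t^\top(w_t-w^*)\mid\text{past}\big]+2\Delta\big(\|\nabla_ae_t\|+\mathcal E\big).$$

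**Step 2: Averaging.** Set
$$X^2=\frac1n\sum_{t=1}^n\mathbb E\|\nabla_ae_t\|^2,\qquad S^2=\mathcal E^2+\frac{2R_n}{\lambda n}.$$
Average Step 1 and use (8), Cauchy–Schwarz and $\mathcal E\le S$. This gives
$$X^2\le S^2+2\Delta(X+S),$$
so $X\le S+2\Delta$. By convexity, $\mathbb E\|\nabla_a(\bar F-Q)\|^2\le X^2$. ∎

## Appendix D. Proof of Theorem 3

**Step 1: A Riccati equation.** Starting from $M_0=0$, define
$$|v|^2_{M_{k+1}(x)}=|v|^2+\gamma^2\min_{u\in\mathbb R^m}\Big\{\sigma^{-2}|u|^2+\mathbb E\big|\mathbf J(v-(0,u))\big|^2_{M_k(x')}\Big\}. \tag{13}$$
The minimum is a quadratic form in $v$, given by a Schur complement. The recursion is monotone, so $M_k$ increases.

Insert any adapted control into (13) and iterate. This bounds $|v|^2_{M_k(x)}$ by the cost of that control, so $M_k\preceq\Gamma\,\mathrm{Id}$.

Let $M=\lim_kM_k$. Then $\mathrm{Id}\preceq M\preceq\Gamma\,\mathrm{Id}$. By dominated convergence and continuity of the Schur complement, $M$ satisfies (13) with $M$ on both sides.

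**Step 2: Splitting a derivative.** Let $F$ be bounded and smooth. Since $x'$ depends on $a$ only through $a+\sigma\varepsilon$, Gaussian integration by parts gives, for all $u$ and $v$,
$$v^\top\nabla_xPF=\mathbb E\Big[\big(F(x')-PF(x)\big)\frac{\varepsilon^\top u}\sigma+\nabla_xF(x')^\top\mathbf J\big(v-(0,u)\big)\Big].$$
Put
$$V=\mathrm{Var}\,F(x')+\mathbb E|\nabla_xF(x')|^2_{M(x')^{-1}}.$$
Apply Cauchy–Schwarz with the minimizing $u$ from (13):
$$\big(v^\top\nabla_xKF\big)^2\le\big(|v|_M^2-|v|^2\big)V\le(1-1/\Gamma)\,|v|_M^2\,V .$$
Hence $|\nabla_xKF|_{M^{-1}}^2\le(1-1/\Gamma)V$.

**Step 3: Contraction.** Let $\chi=\max\{\gamma,\sqrt{1-1/\Gamma}\}$. Adding $(KF)^2=\gamma^2(PF)^2$ yields the pointwise bound
$$(KF)^2+|\nabla_xKF|^2_{M^{-1}}\le\chi^2PF^2+(1-1/\Gamma)\,P|\nabla_xF|_{M^{-1}}^2. \tag{14}$$
Integration against the stationary law proves the contraction. Iterating (14) shows that $Q=\sum_{t\ge0}K^tb$ converges uniformly together with its gradient. So $Q$ is smooth.

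**Step 4: Accuracy.** Let $e=F_\infty-Q$. The identities (11) and (12) hold in any Hilbert norm, and they give
$$\|e\|_M^2-\|Ke\|_M^2\le\inf_{F\in\mathcal F}\|F-Q\|_M^2 .$$
By the integrated form of (14), the left side is at least $\Gamma^{-1}\int|\nabla_xe|^2_{M^{-1}}d\mu$. ∎

## Appendix E. Proof of Theorem 5

Take actions in $(-1,1)$ and $\pi=0$. Let $\iota,\zeta_1,\dots,\zeta_N$ be independent uniform signs, hidden from the learner. The assumed guarantee holds for every choice of signs, so it also holds on average over them.

**Step 1: The environment for $c_0$.** Fix $R>0$ and let $v(u)=R\tanh(u/R)$. The chain alternates between two layers.

- A first-layer state is a sign $\tau$. Its reward is zero. Its successor is $(j,\eta,u)$, where $j$ is uniform on $\{1,\dots,N\}$, $\eta=\iota\tau\zeta_j$ and $u=\sqrt I\,a+\varepsilon$.
- A second-layer state $(j,\eta,u)$ has reward $\eta\zeta_jv(u)$. Its successor is a fresh uniform sign.

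Assumption (F) holds with constant $I$. Let $\mu$ give mass $1/2$ to each layer, with uniform discrete coordinates and an independent $u\sim\mathcal N(0,1)$. This law is stationary and does not depend on the hidden signs.

Since $v$ is odd, the on-policy value of every first-layer state is zero. Hence
$$Q((j,\eta,u),a)=\eta\zeta_jv(u),\qquad Q(\tau,a)=\iota\,\phi(\tau,a),$$
where
$$\phi(\tau,a)=\gamma\tau\,\mathbb E\,v(\sqrt I\,a+\varepsilon).$$
Set $\phi=0$ on the second layer. The size $L$ of this problem does not depend on $N$. The weight $w=\iota$ gives
$$\|\iota\phi-Q\|^2=\tfrac12\mathbb E\,v(\varepsilon)^2,\qquad\|\nabla_a(\iota\phi-Q)\|=0 .$$

**Step 2: The data do not reveal $\iota$.** Each transition involves one uniform index $j$, independent of the hidden signs. A first-layer observation, including its derivatives, depends on those signs only through $\iota\zeta_j$. A second-layer observation depends on them only through $\zeta_j$.

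With probability at least $1-n^2/(2N)$, the $n$ indices are distinct. On this event the revealed signs are independent and uniform for either value of $\iota$. So $\iota$ remains uniform given the data. Since $\nabla_aQ=\iota\nabla_a\phi$, every learner has average risk
$$\mathbb E\|\hat g-\nabla_aQ\|^2\ge\Big(1-\frac{n^2}{2N}\Big)\|\nabla_a\phi\|^2=\Big(1-\frac{n^2}{2N}\Big)\frac{\gamma^2I}2\big(\mathbb E\,v'(\varepsilon)\big)^2 .$$

**Step 3: Limits.** Compare this with the assumed guarantee. Letting $N\to\infty$ and then $n\to\infty$ gives
$$\gamma^2I\big(\mathbb E\,v'(\varepsilon)\big)^2\le c_0\,\mathbb E\,v(\varepsilon)^2 .$$
Both expectations tend to one as $R\to\infty$. Hence $c_0\ge\gamma^2I$.

**Step 4: The constant $c_1$.** Let the state $j$ be redrawn uniformly from $\{1,\dots,N\}$ at every step. Take reward $\zeta_ja$ and $\phi=0$. Assumption (F) holds with zero score. Then $Q(j,a)=\zeta_ja$, so $\|Q\|=0$ and $\|\nabla_aQ\|=1$.

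The learner sees at most $n$ of the signs, so its average risk is at least $1-n/N$. Letting $N\to\infty$ and then $n\to\infty$ gives $c_1\ge1$. ∎
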